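\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Cl}{\partial_{\mathrm C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\am}{\alpha_{\max}}
\newcommand{\step}[2]{\par\medskip\noindent\underline{\textit{Step #1: #2.}}\ }

\title{BFGS can converge to a non-Clarke-stationary point\\ under every Armijo--Wolfe line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each pair of line-search parameters $0<c_1<c_2<1$, we construct a coercive, locally Lipschitz, semialgebraic function on $\R^n$, with $n$ depending on the pair, on which BFGS fails however its Armijo--Wolfe steps are chosen. From a nonempty open set of initial points and matrices, steps satisfying the Armijo and weak Wolfe conditions exist at every iteration, and every sequence of such steps converges to the same non-Clarke-stationary point. Goldstein steps lead to that point too. Lai \cite{Lai} proved failure for one bisection rule and asked which other line searches restore almost-sure stationarity. No rule enforcing these conditions with fixed parameters does, even if it is randomized or knows the objective.
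\end{abstract}

\section{Introduction and main result}
The BFGS method for minimizing $f:\R^n\to\R$ prescribes a search direction but leaves the step size partly free. Its main convergence theorems do not depend on how this freedom is used. Powell's theorem for smooth convex functions \cite{Powell} covers every sequence of steps satisfying the Armijo and Wolfe conditions. So do the results of Guo and Lewis \cite{GL} and Xie \cite[Part~I]{Xie} for classes of nonsmooth convex functions.

Lewis and Overton \cite[Challenge~7.1(2)]{LO} asked whether randomly initialized BFGS almost surely has only Clarke-stationary cluster points when $f$ is locally Lipschitz and semialgebraic with bounded sublevel sets. Lai \cite{Lai} answered no for their doubling/bisection search with $c_1\le0.03$ and $c_2\ge0.6$. His planar example has an attracting, shrinking cycle of unit steps. Its analysis says nothing about the other steps that pass the two tests, and he concludes by asking which alternative line searches or matrix safeguards recover the guarantee \cite[Section~3]{Lai}.

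The other counterexamples for full BFGS that we know also specify the steps or the rule that selects them. This includes the smooth examples of Dai \cite{Dai02,Dai13} and Mascarenhas \cite{Mas}. Diao \cite{Diao} treats all parameter pairs, taking the first local minimizer on each ray. Xie's convex examples \cite[Part~II]{Xie} use the bisection search. Failure for all Armijo--Wolfe steps is known for scaled memoryless BFGS \cite{AO}, but on an unbounded function for which full BFGS finds a direction of unbounded descent \cite{XW}.

We show that one objective can defeat all Armijo--Wolfe line searches for full BFGS at once. The example lies in the function class of the Lewis--Overton challenge, and the failure holds on an open set of initial states.

\subsection{Algorithm and main result}
Fix $0<c_1<c_2<1$. Given a point $X$ and a matrix $B=H^{-1}\succ0$, put
\[
 g=\nabla f(X),\qquad p=-B^{-1}g,\qquad h=-g^Tp,\qquad \varphi(\alpha)=f(X+\alpha p).
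\]
Call $\alpha>0$ \emph{acceptable} if it satisfies \eqref{armijo} and at least one of \eqref{wolfe} and \eqref{gold}:
\begin{align}
 &\varphi(\alpha)\le\varphi(0)-c_1\alpha h&&\text{(Armijo)},\label{armijo}\\
 &\varphi'(\alpha)\text{ exists and }\varphi'(\alpha)\ge-c_2h&&\text{(Wolfe)},\label{wolfe}\\
 &\varphi(\alpha)\ge\varphi(0)-c_2\alpha h&&\text{(Goldstein)}.\label{gold}
\end{align}
With $s=\alpha p$, $g_+=\nabla f(X+s)$ and $y=g_+-g$, the BFGS iteration is
\begin{equation}\label{update}
 X_+=X+s,\qquad B_+=B-\frac{gg^T}{h}+\frac{yy^T}{s^Ty}.
\end{equation}
We write $\Cl f$ for the Clarke subdifferential \cite{Clarke}.

\begin{theorem}\label{main}
Let $0<c_1<c_2<1$. There are an integer $n$, a coercive, locally Lipschitz, semialgebraic function $f:\R^n\to\R$ with $0\notin\Cl f(0)$, and a nonempty open set $\mathcal U\subset\R^n\times\mathbb S^n_{++}$ with the following properties. For every $(X^0,B^0)\in\mathcal U$ and every choice of acceptable step sizes:
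\begin{enumerate}
\item[(i)] at each iteration, $f$ is $C^1$ near $X^k$, $\nabla f(X^k)\ne0$, $B^k\succ0$, and a nonempty open interval of step sizes satisfies \eqref{armijo} and \eqref{wolfe} strictly;
\item[(ii)] $X^k\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Consequences]
The same $f$ and $\mathcal U$ serve all pairs with $c_1\le c_1'<c_2'\le c_2$. Gaussian--Wishart initialization lands in $\mathcal U$ with positive probability, so the stationarity assertion of \cite{LO} fails for every parameter pair and every rule that returns acceptable steps.

For the initialization $B^0=I$, take $(\bar X,\bar B)\in\mathcal U$ and the objective $Y\mapsto t^{-2}f(\bar X+t\bar B^{-1/2}Y)$. For small $t>0$, all acceptable sequences fail from all starting points in any prescribed ball.
\end{remark}

The proof has three parts. Sections~\ref{s:model} and~\ref{s:stable} study a model in $\R^3$ whose objective may depend on the iteration number. The iterate bounces along a line, hits a steep wall and steps off it. The wall erases the effect of the step sizes on the position. Stepping off the wall retraces the incoming path, so the model does not directly come from a single function. Section~\ref{s:labels} therefore adds variables that record the iteration number modulo an integer and have almost no effect on the model. Sections~\ref{s:real} and~\ref{s:end} use them to join the pieces into one objective.

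Self-similar cycles go back to \cite{Dai02,Mas}. We take the normalized return map and the coercive completion from \cite{Lai}. Chen \cite[Section~5]{Chen} uses a related auxiliary variable of lower weight in a different problem.

\section{Construction and proof}
The iteration \eqref{update} and the three tests are invariant under invertible affine changes of variables and positive multiples of the objective, provided $B$ is transformed like a Hessian. We also use the following description of the next direction.

\begin{lemma}[Reversal]\label{rev}
Suppose $s^Ty>0$. Put $B'=B-gg^T/h$ and $\beta=s^Tg_+/s^Ty$. Then $1-\beta=\alpha h/s^Ty>0$, and the next direction is $p_+=-\beta s+\tilde p$, where
\[
 y^T\tilde p=0,\qquad B'\tilde p=-\beta g-(1-\beta)g_+ .
\]
\end{lemma}
\begin{proof}
The formula for $1-\beta$ follows from $s^Tg=-\alpha h$. We have $B_+s=y$, and $\hat g=g_+-\beta y=\beta g+(1-\beta)g_+$ is orthogonal to $s$. Thus $\tilde p=-B_+^{-1}\hat g$ satisfies $y^T\tilde p=-s^T\hat g=0$, which gives $B'\tilde p=B_+\tilde p=-\hat g$.
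\end{proof}

\subsection{A six-step model}\label{s:model}
Fix $c\in(c_2,1)$ and put $\kappa=(1-c)/4$ and $\varepsilon=\kappa^2/2$. Choose a rational $w\in(9/10,1)$ so close to one that $q=1/w$ satisfies $c_2q<c$ and $\kappa^{q-1}>c+\kappa$. Fix $c_3\in(c_2,c/q)$. Write $[t]_+=\max\{t,0\}$, and for $a\in\{1,q\}$ define the convex profiles
\[
 \phi_a^+(\theta)=\max\{[\theta]_+^a,\ c\theta+2\kappa\},\qquad
 \phi_a^-(\theta)=\max\{[-\theta]_+^a,\ \kappa^2-c\theta\}.
\]
They have the following properties.
\begin{enumerate}
\item[(P1)] $\phi_a^+=\theta^a$ near $1$, and $\phi_a^-=|\theta|^a$ near every $\theta\le-\kappa$.
\item[(P2)] They cross exactly once, at the point $-t_a$ with $t_a^a=2\kappa-ct_a$, and $t_a>\kappa$.
\item[(P3)] The slopes of $\phi_a^+$ on $[-t_a,\infty)$ are at least $c$. Those of $\phi_a^-$ on $(-\infty,0]$ are at most $-c$, and $\phi_a^-(0)=2\varepsilon$.
\end{enumerate}
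Indeed, (P1) follows from $c+2\kappa<1$ and $t(t^{a-1}-c)>\kappa^2$ for $t\ge\kappa$. Monotonicity and $2\kappa-c\kappa>\kappa^a$ give (P2), and convexity gives (P3).

The model has a small parameter $\rho$ and a large parameter $K$, chosen in that order. For $x\in\R^3$ put
\[
 m=|x_2-x_1|,\qquad r=m+|x_3|^q,\qquad \tau=\frac{\rho^wx_3}{(1-w)m^w}.
\]
Let $\chi(\theta)$ be $\theta-1$ truncated to $[-1,1]$, and let $\psi=w+\chi-\chi^2/2$. Define $F_k=\widetilde F_k+(x_1+x_2)/K$, where
\begin{equation}\label{pieces}
\begin{aligned}
 \widetilde F_0&=\max\{0,\ x_1,\ cx_1+2\kappa x_2/\rho\},&
 \widetilde F_3&=\varepsilon\rho^{-1}m\,\phi_q^+(\tau),\\
 \widetilde F_1&=\max\{0,\ 2x_2-x_1,\ \kappa^2x_2/\rho-cx_1\},\qquad&
 \widetilde F_4&=\varepsilon\rho^{-1}m\,\phi_q^-(\tau),\\
 \widetilde F_2&=K\rho^{-2}\Bigl(x_1+\frac{\rho\, m\,\psi(\tau)}{1-w}\Bigr),&
 \widetilde F_5&=K\rho^{-1}m\,\chi(x_3/m^w).
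\end{aligned}
\end{equation}
Let $J$ exchange $x_1$ and $x_2$, and extend the sequence to all integers by $F_{k+6}=F_k\circ J$.

Far from zero, each of $\chi,\psi,\phi_q^\pm$ is locally constant or equals $|\theta|^q$. Hence the gradients in \eqref{pieces} stay locally bounded as $m\to0$, and each $F_k$ extends to a locally Lipschitz semialgebraic function on $\R^3$. With $\Phi_\lambda x=(\lambda x_1,\lambda x_2,\lambda^wx_3)$, $v=(1,1,0)$ and $\rho<\kappa^2$, we have
\begin{equation}\label{mono}
 F_k(\Phi_\lambda x)=\lambda F_k(x),\qquad F_k(x+tv)\ge F_k(x)+2t/K\qquad(\lambda,t>0).
\end{equation}

A \emph{model state} at stage $k$ is a pair $(x,A)\in\R^3\times\mathbb S^3_{++}$. Put $g=\nabla F_k(x)$, $p=-A^{-1}g$, $h=-g^Tp$ and $\am=2F_k(x)/(c_1h)$. The \emph{search segment} is $\{x+\alpha p:0\le\alpha\le\am\}$. Call $\alpha\in(0,\am]$ \emph{admissible} if
\begin{equation}\label{adm}
 F_k(x+\alpha p)\le F_{k+1}(x+\alpha p)\le F_k(x)-c_1\alpha h .
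\end{equation}
The next state is given by \eqref{update} with $g_+=\nabla F_{k+1}(x+\alpha p)$. A state is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $F_k$ is $C^1$ near $x$ and $m(x)>0$. Both $r$ and $\max\{F_k,F_{k+1}\}$ are positive on the search segment.
\item[(R2)] There is $\alpha_*\in(0,\am)$ such that $F_k>F_{k+1}$ on the segment for $\alpha<\alpha_*$, and $F_k<F_{k+1}$ for $\alpha>\alpha_*$. Moreover, $\hat g^Tp<-c_3h$ for all $\hat g\in\Cl F_k(x+\alpha p)$ and $0\le\alpha\le\alpha_*$.
\item[(R3)] For every admissible $\alpha$, $F_{k+1}$ is $C^1$ near $x+\alpha p$ and $g_+^Tp>-c_2h$.
\end{enumerate}

A \emph{round} consists of six admissible steps from stage $0$. If it ends at $(x,A)$ with $\varrho=x_2-x_1>0$, put $T=J\Phi_\varrho$ and \emph{renormalize} the state to $(T^{-1}x,\varrho^{-1}T^TAT)$. Since $F_{k+6}\circ T=\varrho F_k$, this is again a state at stage $0$.

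\subsection{Stability under all admissible steps}\label{s:stable}
Use the coordinates $\xi=(x_1,x_2/\rho,x_3)$, and let $K^2P/\rho$ be the matrix of the quadratic form $A$ in these coordinates. Put $C_0=\max\{4/\varepsilon^2,6/c_1\}$. Let $\mathcal S$ be the set of states with $x_1-x_2=1$ and
\begin{equation}\label{S}
\begin{gathered}
 |\xi_2-1|\le\rho^{1/2},\quad |\xi_3-1|\le\rho^{2/3},\quad
 \rho P_{11}\in[(2C_0)^{-1},2C_0],\quad P_{22},P_{33}\in[C_0^{-1},C_0],\\
 |P_{12}+P_{22}(\xi_2-1)|\le\rho^{2/3},\qquad |P_{13}+wP_{33}|\le\rho^{2/3},\qquad |P_{23}|\le\rho^{4/5}.
\end{gathered}
\end{equation}
This set is compact, and $P\succ0$ on it when $\rho$ is small.

\begin{proposition}[A trapping set]\label{trap}
For all sufficiently small $\rho$ and then all sufficiently large $K$, every state reached from $\mathcal S$ in at most five admissible steps is regular. Every round from $\mathcal S$ has $\rho/2<\varrho<2\rho$, and its renormalized final state satisfies \eqref{S} strictly.
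\end{proposition}

\begin{proof}
Fix $\rho$ and let $K\to\infty$ along any sequence of initial states and admissible steps, passing to subsequences so that bounded quantities converge. It suffices to prove the assertions eventually along such sequences. The constants in $O(\cdot)$ depend only on $c_1,c,w$. Those in $O_\rho(\cdot)$ may also depend on $\rho$.

\step{1}{Three steps along a line}
Let $(k,i,a,E)$ be $(0,1,1,1)$ or $(3,3,q,\varepsilon)$. Suppose that at stage $k$ the matrix $P$ has a positive definite limit and the gradient tends to a positive multiple of $e_i$. The direction of $-p$ then tends to that of the vector $\nu$ determined by
\begin{equation}\label{nu}
 \nu_i=1,\qquad (P\nu)_j=0\quad(j\ne i).
\end{equation}
In the limit, subtracting $gg^T/h$ changes only the $(i,i)$ entry of $P$. The result $P'$ is positive semidefinite with kernel $\R\nu$. In Steps~2 and~3 we check that the line through $x$ with direction $\nu$ has an affine parameter $\theta$ with the following properties for $|\theta|\le3/c_1$.
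\begin{enumerate}
\item[(a)] The starting point has $\theta=1+O(\rho^{1/2})$. The branches of the maxima $\widetilde F_k/E$ and $\widetilde F_{k+1}/E$ are within $O(\rho^{1/2})$ in $C^1$ of those of $\phi_a^+$ and $\phi_a^-$.
\item[(b)] The function $W=\widetilde F_{k+2}/K$ has a single zero $\bar x$ on the line, at $\theta=O(\rho^{1/2})$. It is smooth near $\bar x$, with $dW/d\theta>0$ there.
\item[(c)] $\widetilde F_{k+3}$ is smooth near $\bar x$, and $0<\widetilde F_{k+3}(\bar x)\le E(\varepsilon+O(\rho^{1/2}))$.
\item[(d)] $r>0$ throughout, and $m>0$ at the start, at $\bar x$, and for $\theta\le-\kappa$.
\end{enumerate}

Assume these properties. By (P1)--(P3) and $c/a>c_3$, the state at stage $k$ is regular. Every admissible step ends at $\theta=-t$ with $\kappa<t<1$, the upper bound coming from the second inequality in \eqref{adm}. For this step $y$ is bounded, $s^Ty$ is bounded away from zero, and in the limit
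\begin{equation}\label{beta}
 \beta/(1-\beta)=t^{a-1}+O(\rho^{1/2}).
\end{equation}
The plane $y^\perp$ stays transverse to $\nu$, so Lemma~\ref{rev} gives $p_+=-\beta s+O_\rho(K^{-2})$. Thus the second step returns along the same limiting line.

The initial slope of $F_{k+1}/E$ has magnitude at most $q+O(\rho^{1/2})$. By (P3) and (b), this state is regular as well. Every admissible step ends within $O_\rho(1/K)$ of $\{W=0\}$, so its endpoint tends to $\bar x$. By \eqref{adm}, the limiting value of $F_{k+2}/E$ there lies between $2\varepsilon-O(\rho^{1/2})$ and $1$.

For the second step, $g_+$ and $s^Ty$ have order $K$, and $1-\beta=O_\rho(1/K)$. Hence $\beta g+(1-\beta)g_+$ is bounded, and $y^\perp$ is transverse to $\nu$ by (b). Lemma~\ref{rev} again gives $p_+=-\beta s+O_\rho(K^{-2})$.

The third search segment has length $O_\rho(1/K)$. Along it, the derivatives of $F_{k+2}$ and $F_{k+3}$, divided by $h$, tend to $-1$ and $0$. By (c), the third state is regular, and every admissible step has limiting predicted decrease
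\[
 d=\lim\alpha h\in[\varepsilon^2/2,\ 3/c_1].
\]
Its term $yy^T/s^Ty$ is $K^2(\ell\ell^T/d+o(1))$, where $\ell=\nabla W(\bar x)$. The four rank-one terms between the first subtraction and this last addition are $O_\rho(K)$. So the limiting effect of the three steps is
\begin{equation}\label{half}
 x\longmapsto\bar x,\qquad P\longmapsto P'+\rho b\,\ell\ell^T,\qquad b=1/d\in[2/C_0,\ C_0/2].
\end{equation}
The step sizes enter only through $b$.

\step{2}{The first half of the round}
On $\mathcal S$ we have $\nabla\widetilde F_0=e_1$ and $\xi_1=1+O(\rho)$. Equations \eqref{S} and \eqref{nu} give $\nu_2=\xi_2-1+O(\rho^{2/3})$ and $\nu_3=w+O(\rho^{2/3})$. Also $P'_{11}=O(1)$, since $P'\nu=0$. With $\theta=\xi_1$, the line is
\[
 \xi(\theta)=\bigl(\theta,\ 1+\theta\nu_2+O(\rho^{2/3}),\ 1-w+w\theta+O(\rho^{2/3})\bigr).
\]
This gives (a). Since $\rho^2W=x_1+O(\rho m)$, any zero of $W$ has $\theta=O(\rho^2)$. In that range $m/\rho$ and $\tau$ are $1+O(\rho^{2/3})$, and $\rho^2\,dW/d\theta=1+O(\rho)$. This gives (b) and (c). The only zero of $m$ has $\theta>0$ and $x_3=1-w+O(\rho^{2/3})$, so (d) holds. By (P1), $\widetilde F_3=\varepsilon(x_3/(1-w))^q$ near $\bar x$, so its gradient is a positive multiple of $e_3$.

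Pass to the coordinates $u=(x_1/\rho^2,x_2/\rho,x_3)$ and put $\hat m=m/\rho=u_2-\rho u_1$. Then
\[
 W=u_1+\frac{\hat m\,\psi(\tau)}{1-w},\qquad \tau=\frac{u_3}{(1-w)\hat m^w}.
\]
We have $\psi(1)=w$, and $\tau\psi'(\tau)=1-(\tau-1)^2$ near $\tau=1$. Using $W(\bar x)=0$, we find that the gradient $\ell=\nabla_uW$ at $\bar x$ satisfies
\begin{equation}\label{ell}
\begin{gathered}
 \ell_2=\frac{\psi-w\tau\psi'}{1-w}=O(\rho^{2/3}),\qquad \ell_1=1-\rho\ell_2,\qquad \ell_3=O(1),\\
 \ell^Tu=\hat m\,\tau\psi'(\tau)=\hat m+O(\rho^{4/3}).
\end{gathered}
\end{equation}
Let $Q$ be the new matrix in \eqref{half}, written in the coordinates $u$. It is positive definite by (b), and
\begin{equation}\label{Q}
 Q_{1j}=\rho b\ell_j+O(\rho^2)\ \ (j=1,2,3),\quad Q_{22}=P_{22}+O(\rho),\quad Q_{23}=O(\rho^{4/5}),\quad Q_{33}=O(1).
\end{equation}

\step{3}{The second half of the round}
For $Q$ and $i=3$, equations \eqref{nu} and \eqref{Q} give $\ell^T\nu=O(\rho)\norm\nu$ and $\nu_2=O(\rho^{4/5})\norm\nu$. Hence $\norm\nu=O(1)$. Along this line $\hat m$ changes at rate $O(\rho^{4/5})$, and $\ell^Tu$ changes at rate $O(\rho)$. With $\theta=x_3/(1-w)$, properties (a) and (d) follow.

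The zero of $\widetilde F_5$ is at $x_3=m^w=O(\rho^w)$, which gives (b). From now on $u$ and $\hat m$ are evaluated at this point. By \eqref{ell},
\[
 u_1=\hat m(1-\ell_2)+O(\rho^{4/5}),\qquad \varrho=\rho\hat m=\rho(1+O(\rho^{2/3})).
\]
The renormalized point is therefore
\begin{equation}\label{xinew}
 \xi^+=(u_2/\hat m,\ u_1/\hat m,\ u_3/\varrho^w)=\bigl(1+O(\rho),\ 1-\ell_2+O(\rho^{4/5}),\ 1\bigr).
\end{equation}
Near it, $\widetilde F_0$ is smooth and close to one. So $\widetilde F_6$ is smooth near the endpoint, with value $\rho(1+O(\rho^{2/3}))$. This proves (c).

\step{4}{The return to $\mathcal S$}
In the renormalized coordinates, the gradient of $\widetilde F_5/K$ at the endpoint is $\hat m(-w,\rho w,1)$. Write $b'=\hat m/d$ for the second half. Equations \eqref{half} and \eqref{Q} give
\begin{align*}
 \rho P^+_{11}&=\hat mP_{22}+O(\rho),& P^+_{22}&=\hat mb+O(\rho),& P^+_{33}&=b'+O(\rho^{2w-1}),\\
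 P^+_{12}&=\hat mb\ell_2+O(\rho),& P^+_{13}&=-wb'+O(\rho^{w-1/5}),& P^+_{23}&=O(\rho^w).
\end{align*}
The diagonal entries lie strictly inside their intervals in \eqref{S}. By \eqref{xinew} and $w>9/10$,
\[
 \xi_2^+-1=O(\rho^{2/3}),\qquad P^+_{12}+P^+_{22}(\xi^+_2-1)=O(\rho^{4/5}),\qquad P^+_{13}+wP^+_{33}=O(\rho^{7/10}),
\]
and $P^+_{23}=O(\rho^{9/10})$. Each exponent exceeds the corresponding one in \eqref{S}.
\end{proof}

By (R1)--(R3) and induction on the stage, the states and admissible steps occurring in rounds from $\mathcal S$ form compact sets. We call these states \emph{reachable}.

\subsection{Variables that record the iteration number}\label{s:labels}
Put $\omega=4/7$. Near the reachable points of stages $1$ and $4$, respectively, define
\[
 \Gamma_1=\frac{1+t}{t}\ \text{ with }t=-\rho x_1/x_2,\qquad
 \Gamma_4=(1+t)t^{q-2}\ \text{ with }t=-\tau .
\]
Both are invariant under $\Phi_\lambda$. Using cutoffs, extend them to bounded, invariant, semialgebraic functions that are locally Lipschitz on $\R^3\setminus\{0\}$. Put $\Gamma_0=\Gamma_2=\Gamma_3=\Gamma_5=0$ and $\Gamma_{k+6}=\Gamma_k\circ J$.

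Along a round of the model, consider a scalar $\zeta$ and a row vector $\Lambda$ that evolve by
\begin{equation}\label{lin}
 \pi=-\gamma-\Lambda p,\qquad \zeta_+=\zeta+\alpha\pi,\qquad
 \Lambda_+=\Lambda-\frac{\gamma g^T}{h}+\frac{(\gamma_+-\gamma)y^T}{s^Ty}.
\end{equation}
At the end of the round, renormalize them to $(\varrho^{-\omega}\zeta,\varrho^{-\omega}\Lambda T)$. These will be the limiting equations for one extra coordinate and its off-diagonal entries in $B$, with $\gamma$ the corresponding component of the gradient. Write $\Lambda_{(j)}$ for the components of $\Lambda$ in the coordinates $\xi$, and set
\[
 |(\zeta,\Lambda)|_x=\max\bigl\{|\zeta+\Lambda x|,\ \rho^{-2/5}|\Lambda_{(1)}|,\ \rho^{-1}|\Lambda_{(2)}|,\ \rho^{-3/5}|\Lambda_{(3)}|\bigr\}.
\]

\begin{lemma}[Damping]\label{damp}
Let $\gamma=\Gamma_k(x)\zeta$ at stage $k$. For all sufficiently small $\rho$ and then all sufficiently large $K$, every round from $\mathcal S$, followed by renormalization, multiplies this norm by at most $1/2$.
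\end{lemma}

\begin{proof}
We again work in the limit $K\to\infty$. Put $\iota=\zeta+\Lambda x$. A step with $\gamma=\gamma_+=0$ changes neither $\iota$ nor $\Lambda$.

\step{1}{One half of a round}
Only the point $x'$ with $\theta=-t$ has $\gamma\ne0$. Let $\zeta'$ be the value of $\zeta$ there. Let $s,y,\beta$ belong to the step arriving at $x'$, and $g',h',\alpha',s',y'$ to the step leaving it. The total change in $\Lambda$ is
\[
 \Delta\Lambda=\gamma\Bigl(\frac{y}{s^Ty}-\frac{g'}{h'}-\frac{y'}{s'^Ty'}\Bigr)^T .
\]
The last quotient tends to $\nabla W/(\nabla W^Ts')$, evaluated at $\bar x$. By \eqref{pieces}, the components of $\Delta\Lambda/\gamma$ in the coordinates $\xi$ are
\begin{equation}\label{dL}
 \bigl(O(1),O(\rho),O(\rho^2)\bigr)\ \text{ in the first half},\qquad
 \bigl(O(\rho^{w-1}),O(\rho^w),O(1)\bigr)\ \text{ in the second}.
\end{equation}
Both walls are met at $\xi_1=O(\rho^2)$, and the second at $\xi_3=O(\rho^w)$. So $\Delta\Lambda\,\bar x=O(\rho^w)\gamma$ in both halves.

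Lemma~\ref{rev} gives $y^Ts'=-\alpha'\beta s^Ty$. Hence the terms containing $\gamma$ change $\zeta$ by $-\alpha'(1-\beta)\gamma$. Since $s'=-\alpha'\beta s$ in the limit, $\alpha'\beta=t/(1+t)+O(\rho^{1/2})$. Together with \eqref{beta} and the definition of $\Gamma_k$, this yields $\alpha'(1-\beta)\Gamma_k(x')=1+O(\rho^{1/2})$. As $\zeta'=\iota-\Lambda x'$ in terms of the values before this half, the new value of $\iota$ is
\begin{equation}\label{iota}
 \iota-\alpha'(1-\beta)\gamma+\Delta\Lambda\,\bar x=\Lambda x'+O(\rho^{1/2})\zeta'.
\end{equation}

\step{2}{The whole round}
Start with norm at most one. In the first half $\zeta'=O(1)$. By \eqref{dL} and \eqref{iota}, it ends with
\[
 \iota=O(\rho^{2/5}),\qquad \Lambda=\bigl(O(1),O(\rho),O(\rho^{3/5})\bigr).
\]
In the second half $x'_1=O(\rho^2)$, so $\Lambda x'=O(\rho^{3/5})$ and $\zeta'=O(\rho^{2/5})$. That half ends with
\[
 \iota=O(\rho^{3/5}),\qquad \Lambda=\bigl(O(1),O(\rho),O(\rho^{2/5})\bigr).
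\]
The components of $\Lambda T$ are $(\hat m\Lambda_{(2)},\rho\varrho\Lambda_{(1)},\varrho^w\Lambda_{(3)})=(O(\rho),O(\rho^2),O(\rho^{13/10}))$. The final norm is therefore $O(\rho^{3/5-\omega})$, and $3/5>\omega$.
\end{proof}

Fix $\rho$ and $K$ for which Proposition~\ref{trap} and Lemma~\ref{damp} hold. From now on constants may depend on them.

Let $N$ be a positive multiple of $12$. Write $X=(x,\zeta)\in\R^{3+N}$, with the coordinates $\zeta_i$ indexed modulo $N$. Let $z_i$ be $\zeta_i/r^\omega$ truncated to $[-L,L]$, where $L$ is specified below, and define
\begin{equation}\label{E}
 E_k(X)=F_k(x)+r^{2\omega}\bigl(\tfrac12\Gamma_k(x)\norm z^2-z_k\bigr).
\end{equation}
The added term is set to zero where $r=0$. Its gradient is $O(r^{2\omega-1})$ for small $r$, so $E_k$ is locally Lipschitz and semialgebraic. The sequence $(E_k)$ has period $N$. Define search segments and admissible steps for $(E_k)$ exactly as for $(F_k)$.

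During iterations $6j,\dots,6j+5$ we use \emph{normalized variables}. Put $\lambda=m(x^{6j})$, substitute $(J^j\Phi_\lambda x,\lambda^\omega\zeta)$ for $(x,\zeta)$, and divide all objectives by $\lambda$. This multiplies the added term in \eqref{E} by $\mu=\lambda^{2\omega-1}$. Write the normalized search direction as $(p,\pi)$ and the normalized matrix as
\[
 B=\begin{pmatrix}A&\mu\Lambda^T\\ \mu\Lambda&\mu D\end{pmatrix},
\]
where $\Lambda$ now has rows $\Lambda_i$. Between rounds, $(x,A)$ and $(\zeta_i,\Lambda_i)$ are renormalized as above, while $D$ is unchanged.

\begin{lemma}[Recording the iteration]\label{labels}
There are positive constants $a_0,A_0,L$ with the following property. For each $\delta>0$ there is an $N$, and then for each $\delta'>0$ a nonempty open set $\mathcal U$ of initial states, such that every admissible run for $(E_k)$ from $\mathcal U$ satisfies the following in normalized variables.
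\begin{enumerate}
\item[(i)] In round $j$, $\mu\le\delta'$ and $\lambda\le\delta'(2\rho)^j$. The data $(x,A,p,h)$ are within $\delta'$ of those of a reachable state at the same stage. Initially $x_3<1$.
\item[(ii)] At iteration $k$, $|\zeta_i|,|\pi_i|\le A_0$ for all $i$, and
\[
 \zeta_{k-1}\ge a_0,\quad \pi_k\ge a_0,\quad |\zeta_k|\le\delta,\quad
 |\zeta_{k+i}|,|\pi_{k+i}|\le\delta\quad(1\le i\le N/2+1).
\]
\item[(iii)] The truncation in $z$ is inactive near each search segment.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{1}{One round}
Ignore the truncation for the moment. The normalized $\zeta$-gradient is $\mu\gamma$, where $\gamma=\Gamma_k\zeta-r^\omega e_k$. We say that the last term \emph{forces} coordinate $k$ at iteration $k$. For bounded $(\zeta,\Lambda)$, the search direction solves
\[
 Ap=-\nabla F_k+O(\mu),\qquad \Lambda p+D\pi=-\gamma .
\]
The blocks of \eqref{update} are the update of $A$ and the last equation of \eqref{lin}, each up to $O(\mu)$, together with $D_+=D+O(\mu)$. These error constants may depend on $N$.

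Consider rounds, or initial parts of rounds, that start with $(x,A)\in\mathcal S$ and bounded $(\zeta,\Lambda)$, and let $\mu\to0$ and $D\to I$. The inequalities \eqref{adm} are closed, and the gradients are continuous near reachable points. By induction on the stage, a subsequence converges to admissible model steps together with solutions of \eqref{lin}.

Thus, given $e\in(0,1/2)$, the following hold once $\mu$ and $\norm{D-I}$ are small enough. The round stays within $e$ of such a limit. It ends in $\mathcal S$ with $\varrho<2\rho$, by the strict inequalities of Proposition~\ref{trap}. By Lemma~\ref{damp} and linearity, the norms $n_{ij}=|(\zeta_i,\Lambda_i)|_x$ at the start of round $j$ satisfy
\begin{equation}\label{rec}
 n_{i,j+1}\le\tfrac12n_{ij}+e+C_1\mathbf 1\{i\equiv k\ (\mathrm{mod}\ N)\text{ for some }6j\le k\le6j+6\}.
\end{equation}
Here $C_1$ depends only on the model.

\step{2}{All rounds}
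Choose a state satisfying \eqref{S} strictly, with $x_1-x_2=1$ and $x_3<1$. Complete it by $\zeta=e_{-1}$, $\Lambda=0$, $D=I$ and a small scale $\lambda$. Let $\mathcal U$ be a small neighborhood of the corresponding pair $(X,B)$.

By induction, \eqref{rec} gives $n_{ij}\le2C_1+2$. Moreover, $\mu$ decreases geometrically, so the total change in $D$ is as small as we wish. Step~1 therefore applies to every round, which proves (i). It also gives a bound $A_0$ independent of $N$. On the search segments $\am$ is bounded and $r$ is bounded below, so (iii) holds for a constant $L$ independent of $N$.

\step{3}{The pattern at iteration $k$}
Let $0\le i\le N/2+1$, and regard the initial value $e_{-1}$ as a forcing at iteration $-1$. Any forcing of coordinate $k+i$ before iteration $k$ occurred at least $N/2-1$ iterations earlier. Apart from the effect of the forcing at iteration $k$ itself, \eqref{rec} bounds $\zeta_{k+i}$ and $\pi_{k+i}$ by $O(2^{-N/12}+e)$ when $\mathcal U$ is small. The constant is independent of $N$.

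The forcing at iteration $k$ does not affect the current value of $\zeta_k$. It adds $-r^\omega$ to $\gamma_k$ and $-r^\omega y^T/s^Ty$ to $\Lambda_k$, where $s,y$ belong to the preceding step. By Lemma~\ref{rev}, its limiting contribution to $\pi_k$ is
\[
 r^\omega\bigl(1+y^Tp/s^Ty\bigr)=r^\omega(1-\beta)>0 .
\]
At $k=0$ the contribution is $r^\omega$. By compactness, these quantities and the admissible step sizes have positive lower bounds depending only on the model. So $\pi_k$ is bounded below, and hence so is $\zeta_k$ at the next iteration. Taking $N$ large and then $e$ small proves (ii).
\end{proof}

\subsection{Realizing the objective and the line search}\label{s:real}
For positive parameters $\sigma,M,\eta,\Omega$, define
\begin{equation}\label{f0}
\begin{aligned}
 G_k&=E_k+\sigma r\,[z_k-Mz_{k+1}-\eta]_+,\\
 \Pi_k&=\Omega r\Bigl([\eta-z_{k-1}]_++\sum_{i=0}^{N/2}[z_{k+i}-\eta]_+\Bigr),\\
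 f_0&=\min_{k\bmod N}\bigl(\max\{G_{k-1},G_k\}+\Pi_k\bigr).
\end{aligned}
\end{equation}
Because of the truncation, $r$ times a Lipschitz function of $z$ is locally Lipschitz on $\R^{3+N}$. So $f_0$ is locally Lipschitz and semialgebraic. The new terms keep their form in normalized variables.

The penalties $\Pi_k$ select the pieces belonging to the current iteration. The term containing $M$ lowers the previous piece as soon as a new step begins, so that a reversing step does not meet it again.

\begin{lemma}[Realization]\label{real}
The parameters $\sigma,M,\eta,\delta,\Omega$ can be chosen so that the following holds for all sufficiently small $\delta'$. We have $G_{-1}(X^0)<G_0(X^0)$ on $\mathcal U$. Suppose an admissible run from $\mathcal U$ has reached $X^k$ with $G_{k-1}(X^k)<G_k(X^k)$. Then $G_k(X^k)=E_k(X^k)$, and on the search segment, in normalized variables:
\begin{enumerate}
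\item[(i)] $f_0=\max\{G_k,G_{k+1}\}$, and this function has a uniform positive lower bound;
\item[(ii)] $f_0=E_{k+1}$ in a neighborhood of each point where $G_k<G_{k+1}$;
\item[(iii)] for some $\bar\alpha<\am$, we have $dG_k/d\alpha\le-c_3h$ almost everywhere on $[0,\bar\alpha]$ and $G_k<G_{k+1}$ on $[\bar\alpha,\am]$, and $f_0$ satisfies \eqref{armijo} and \eqref{wolfe} strictly near $\bar\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Primes denote derivatives in $\alpha$, which exist almost everywhere. By Lemma~\ref{labels} and (R1), there are constants $c_0,C>0$, depending only on the model, such that for small $\delta$ and $\delta'$,
\begin{equation}\label{z}
\begin{gathered}
 |z_i|,|z_i'|\le C\ \text{ for all }i,\qquad |z_{k+i}|,|z_{k+i}'|\le C\delta\quad(1\le i\le N/2+1),\\
 z_{k-1}(0)\ge c_0,\qquad c_0\alpha-C\delta\le z_k\le C(\alpha+\delta),\qquad z_k'\ge c_0\ \text{ for }\alpha\le c_0 .
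\end{gathered}
\end{equation}
We choose $\sigma,M,\eta,\delta,\Omega$ in this order, always with $(M+1)C\delta<\eta/2<1$. Then $G_k=E_k$ near $X^k$, and $G_{k+1}=E_{k+1}$ near the whole segment.

\step{1}{Choice of $\sigma$}
Along the segment, $G_k-E_k$ and its derivative are $O(\sigma)$, independently of the later parameters. The differences $E_i-F_i$ and their gradients tend to zero with $\delta'$.

For a reachable state, take $\bar\alpha$ slightly larger than $\alpha_*$. By (R2), (R3) and upper semicontinuity of $\Cl F_k$, the inequalities in (iii) hold strictly for $F_k$, $F_{k+1}$ and their maximum. By compactness they hold for $G_k$, $G_{k+1}$ and their maximum when $\sigma$ and $\delta'$ are small. In the same way, $\max\{G_k,G_{k+1}\}$ has a uniform positive lower bound, and $G_k>G_{k+1}$ on $[0,\alpha_0]$ for a constant $\alpha_0>0$.

At the initial point, $m=1$ and $x_3<1$ give $\widetilde F_{-1}<0$, while $\widetilde F_0>1$. So $G_{-1}<G_0$ there for small $\sigma$ and $\delta'$.

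\step{2}{Choice of $M$ and $\eta$}
By \eqref{z}, the set where $z_k\le2\eta$ lies in $I=[0,3\eta/c_0]$. If $\eta$ and $M\eta$ are small, then $I\subset[0,\min\{\alpha_0,c_0\}]$, and on $I$ we have $z_{k-1}\ge c_0/2\ge2\eta$ and $z_{k-1}-Mz_k-\eta>0$. Consequently
\[
 (G_{k-1}-G_k)'\le C'-\sigma c_0M\min r\qquad\text{on }I,
\]
where $C'$ is independent of $M$ and $\eta$. Choose $M$ to make the right side negative, and then choose $\eta$ and $\delta$. This fixes $N$. Since $G_{k-1}<G_k$ at $\alpha=0$, we obtain
\begin{equation}\label{I}
 G_k>\max\{G_{k-1},G_{k+1}\}\qquad\text{on }I.
\end{equation}

\step{3}{Choice of $\Omega$}
For $k+2\le i\le k+N/2+2$ we have $z_{i-1}\le\eta/2$. For $k-N/2\le i\le k-1$, the sum in $\Pi_i$ contains both $z_{k-1}$ and $z_k$, and one of them is at least $2\eta$. Hence $\Pi_i\ge\Omega r\eta/2$ on the segment for every $i\not\equiv k,k+1$. The same bound holds for $\Pi_k$ where $z_k\ge2\eta$. The functions $G_i$ are bounded on the segments, so for large $\Omega$ these terms of the minimum in \eqref{f0} strictly exceed $\max\{G_k,G_{k+1}\}$.

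Term $k+1$ is at least $\max\{G_k,G_{k+1}\}$, with equality where $z_k\ge\eta$. By \eqref{I}, term $k$ has the same lower bound where $z_k\le2\eta$, with equality where $z_k\le\eta$. This proves (i) and completes (iii).

A point with $G_k<G_{k+1}$ lies outside $I$, so $z_k>2\eta$ there. Near it, term $k+1$ is the unique minimizer and $\Pi_{k+1}=0$. This proves (ii).
\end{proof}

\subsection{Completion of the main proof}\label{s:end}
\begin{proof}[Proof of Theorem~\ref{main}]
\step{1}{The objective}
Let $n=3+N$. For a small $\vartheta>0$, set
\[
 f(X)=\max\{f_0(X),\ \vartheta(x_1+x_2)\}+[\norm X^2-1]_+ .
\]
This function is locally Lipschitz and semialgebraic. It is coercive because $f(X)\ge\norm X^2-2\vartheta\norm X-1$.

Extend $v=(1,1,0)$ by zeros. The functions $r$ and $z_i$ are constant along $v$, and the gradient of $E_k-F_k$ tends to zero at the origin. By \eqref{mono}, each function $G_i+\Pi_k$ increases along $v$ at rate at least $1/K$ near the origin. Maxima and minima preserve such a bound. Thus $\hat g^Tv\ge\min\{1/K,2\vartheta\}$ for all $\hat g\in\Cl f(0)$, and $0\notin\Cl f(0)$.

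\step{2}{Long steps are rejected}
Take $\delta'$ so small that all search segments lie in the open unit ball. By Lemma~\ref{real}(i), for small $\vartheta$ we have $f=f_0$ near every segment to which that lemma applies.

In normalized variables, $x$ and $p$ are bounded, while $h$ and $\am$ are bounded away from zero. So for $\alpha>\am$ and small $\vartheta$,
\[
 \varphi(\alpha)\ge\vartheta\bigl(x_1+x_2+\alpha(p_1+p_2)\bigr)\ge-\tfrac12c_1\alpha h>E_k(X^k)-c_1\alpha h .
\]

\step{3}{Induction and convergence}
We claim that any sequence of acceptable steps from $\mathcal U$ is an admissible run for $(E_k)$, with $f=E_k$ near $X^k$ and $G_{k-1}(X^k)<G_k(X^k)$. At $X^0$ the inequality is part of Lemma~\ref{real}. Moreover $z_0\le\eta/2$ there, so Step~3 of its proof shows that term $0$ is the unique minimizer in \eqref{f0}, with $\Pi_0=0$ nearby. Hence $f=E_0$ near $X^0$.

Suppose the claim holds up to iteration $k$, and let $\alpha$ be acceptable. Step~2 gives $\alpha\le\am$. If $G_k\ge G_{k+1}$ at $\alpha$, then Lemma~\ref{real}(i) and (iii) give
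\[
 \varphi(\alpha)-\varphi(\alpha')\le G_k(\alpha)-G_k(\alpha')\le-c_3h(\alpha-\alpha')\qquad(0\le\alpha'<\alpha).
\]
Since $c_3>c_2$, this excludes both \eqref{wolfe} and \eqref{gold}. Hence $G_k<G_{k+1}$ at the new point, and $f=E_{k+1}$ near it. Now $E_k\le G_k$ and \eqref{armijo} show that the step is admissible. This proves the claim.

For small $\delta'$, Lemma~\ref{labels}, (R1) and (R3) show that $E_k$ is $C^1$ near $X^k$ with nonzero gradient, and that $s^Ty>0$ at every step. So $B^k\succ0$. Lemma~\ref{real}(iii) supplies the interval in assertion~(i). Finally, the normalized iterates are bounded and the scale of round $j$ is at most $\delta'(2\rho)^j$. Therefore $X^k\to0$.
\end{proof}

\section{Concluding remarks}
Theorem~\ref{main} answers the line-search part of Lai's question for the Armijo--Wolfe and Goldstein conditions with fixed parameters. A dimension-free stationarity guarantee on coercive, locally Lipschitz, semialgebraic functions must modify the BFGS iteration or allow steps that violate these conditions.

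The theorem does not cover nonmonotone searches, damped updates, or parameters that vary so that $c_1\to0$ or $c_2\to1$. Strong Wolfe steps are acceptable, but we do not assert that they exist on this example. Unlike the example of \cite{Lai}, ours is not planar: its dimension comes from a compactness argument and is not estimated. It remains open whether the theorem holds in a fixed dimension, or with a convex objective.

\end{document}
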